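\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tX}{\widetilde X}
\newcommand{\tW}{\widetilde W}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\indep}{\perp\!\!\!\perp}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The role of added noise in causal inference with continuous-time treatment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Treatments that evolve in continuous time are usually measured at finitely many times and analyzed by discrete-time methods. Sun and Crawford showed, for a linear diffusion, that the resulting identification bias of the g-formula vanishes as the number $J$ of measurements grows. They asked for strategies with this property in nonlinear and non-Markovian systems. We first show that the g-formula is not such a strategy: its bias can grow exponentially in $J$, even in a linear Gaussian system with completely randomized treatment. We then construct one that is. It adds a vanishingly small random walk to the measurements and computes sequential weights from the perturbed data. The same strategy is asymptotically unbiased for deterministic treatment plans in all Lipschitz feedback systems that satisfy continuous-time exchangeability and positivity and mild moment conditions. Hidden states, long memory, and noise that is rough, smooth or discontinuous are allowed, and the plan may be followed with probability zero. The strategy comes with an observable quantity that bounds its bias. Finally, we determine the unavoidable cost of discretization. When a fixed fraction of subjects adheres to the plan, the minimax identification bias over all strategies is of exact order $1/\log J$.
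\end{abstract}

\section{Introduction}

When a treatment varies over time, covariates can be both consequences of earlier treatment and causes of later treatment. The g-formula and inverse probability weighting adjust for this feedback if everything happens on a known finite set of times \citep{robins,gill}. Drug concentrations, blood pressure and body weight, however, also change between measurements. Applying these methods to such variables rests on the expectation that the error becomes negligible once measurements are frequent enough.

\citet{sun23} made this expectation precise. They defined the \emph{identification bias} of a discrete-time strategy as its population value minus the continuous-time counterfactual mean, and the \emph{asymptotic bias} as the limit of this difference under grid refinement. They proved that the g-formula has no asymptotic bias for a bivariate Ornstein--Uhlenbeck data-generating process (DGP). Their first open question asks for asymptotically unbiased strategies when the DGP is nonlinear or non-Markovian.

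Related work mostly takes either the grid as fixed or the trajectories as fully observed. On a fixed grid, \citet{zhang} show that exchangeability in continuous time need not pass to the sampled data. \citet{adams} trace a bias of the g-formula to treatment effects that occur within a sampling interval. The corresponding problem for linear time series goes back to \citet{sims}. With full trajectories, \citet{sun22} identify parameters of structural models for semimartingale treatments, and \citet{ryalen} derive g-formulas for marked point processes. \citet{ying} obtains g-computation and weighting formulas for functional data as limits along partitions, under conditions that ensure these limits exist. None of these works gives a discrete-time strategy that is valid irrespective of the structure of the noise, or determines how much bias is unavoidable with $J$ measurements.

In this paper, we answer both questions for feedback systems with Lipschitz responses. We begin by showing that the g-formula can diverge exponentially, or stay at a wrong value, although there is no confounding at all (Theorem~\ref{thm:fail}). We then show that adding suitable noise to the data repairs the problem. This gives an observable bound on the bias (Theorem~\ref{thm:bound}) and a single strategy that is asymptotically unbiased throughout the class (Theorem~\ref{thm:main}). Last, we prove matching upper and lower bounds of order $1/\log J$ on the worst-case bias (Theorem~\ref{thm:minimax}). As in \citet{sun23}, all results concern population quantities. Proofs are in Appendix~A.

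\section{Review of discrete-time weighting}

Let $\Delta=\{0=t_0<\dots<t_J=T\}$ be a deterministic grid with mesh $|\Delta|$. At time $t_k$ we measure a treatment $W_k\in\R^q$ and covariates $X_k\in\R^p$, whose first coordinate is the outcome $Y_k$. Bars denote histories, and the data are $\cD^J=(\bar X_J,\bar W_J)$. The g-formula for a plan $w^*$ is
\[
\theta^g_J=\int y_J\prod_{k=0}^{J}\Prob(X_k\in dx_k\mid \bar X_{k-1}=\bar x_{k-1},\ \bar W_{k-1}=\bar w^*_{k-1}).
\]
For Gaussian data we use the continuous versions of the conditional laws, as in \citet{gill}.

We will apply weighting to modified data. A \emph{record} is a sequence $\tX_0,\tW_0,\dots,\tX_J,\tW_J$, with $\tX_0=X_0$, computed from $\cD^J$ and independent auxiliary randomness. Let $\cH_k$ be the $\sigma$-field generated by its entries up to $\tX_k$, let $\cF_k$ be generated by those up to $\tW_k$, and let $\cF_{-1}$ be trivial. On $L^2(\Prob)$, define the orthogonal projections
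\[
\Pi^WN=\sum_{k=0}^J\{\E[N\mid\cF_k]-\E[N\mid\cH_k]\},\qquad
\Pi^XN=\sum_{k=0}^J\{\E[N\mid\cH_k]-\E[N\mid\cF_{k-1}]\}.
\]
They collect what is learned about $N$ at treatment entries and at covariate entries. The decomposition $\E[N\mid\cF_J]=\E N+\Pi^WN+\Pi^XN$ is orthogonal.

A \emph{sequential weight} is a square-integrable product $\rho=r_0\cdots r_J$, where $r_k\ge0$ is $\cF_k$-measurable and $\E[r_k\mid\cH_k]=1$. Weighting by $\rho$ replaces the conditional laws of the treatment entries by those of another stochastic policy. It leaves the conditional laws of the covariate entries unchanged. Inverse probability weights are the standard example. The sequential weights form the closed convex set
\[
\cR=\{\rho\in L^2(\Prob):\ \rho\ge0,\ \rho=1+\Pi^W\rho\}.
\]
Indeed, a product as above has $\Pi^X\rho=0$. Conversely, for $\rho\in\cR$ one takes $r_k=\E[\rho\mid\cF_k]/\E[\rho\mid\cF_{k-1}]$, with $0/0=1$.

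\section{Continuous-time feedback processes}

\subsection{Setting and notation}

We write $\|\cdot\|$ for the norm of $L^2=L^2[0,T]$ and $\|\cdot\|_m$ for the norm of $L^m(\Prob)$. Each subject carries two unobserved random elements $U$ and $V$ of standard Borel spaces, and $(\cV_t)$ is a filtration contained in $\sigma(V)$.

For each treatment path $w\in L^2$, the potential covariate process $X^w$ is c\`adl\`ag and is a measurable function of $U$. For each covariate path $x\in L^2$, the treatment $W^x$ that would be given in response to $x$ is c\`adl\`ag and adapted to $(\cV_t)$. The observed processes are $X$ and $W$, with $X_k=X_{t_k}$ and $W_k=W_{t_k}$. For a deterministic plan $w^*\in L^2$, the estimand and the identification bias of a strategy $\theta_J$ are
\[
\eta=\E[Y_T^{w^*}],\qquad \delta_J=\theta_J-\eta .
\]
A superscript $\Delta$ denotes step interpolation, so that $W^\Delta_t=W_k$ on $[t_k,t_{k+1})$. We set
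\[
\omega^2=\E\|X-X^\Delta\|^2+\E\|W-W^\Delta\|^2 .
\]

\subsection{Identification assumptions}

\begin{assum}[Lipschitz responses]\label{a:lip}
There is $L>0$ such that, for every realization and all $w,w'\in L^2$, the difference $D=X^w-X^{w'}$ is absolutely continuous, $D_0=0$, and
\[
\int_0^t|\dot D_s|^2\,ds\le L^2\int_0^t|w_s-w'_s|^2\,ds\qquad(0\le t\le T).
\]
The same holds for $W^x-W^{x'}$ in terms of $x-x'$.
\end{assum}

In particular, responses do not anticipate their inputs, and
\begin{equation}\label{eq:sup}
|X^w_t-X^{w'}_t|^2\le L^2T\int_0^t|w_s-w'_s|^2ds,\qquad
|W^x_t-W^{x'}_t|^2\le L^2T\int_0^t|x_s-x'_s|^2ds .
\end{equation}

\begin{assum}[Consistency]\label{a:con}
$X=X^W$ and $W=W^X$.
\end{assum}

By \eqref{eq:sup} and Picard iteration, these equations have a unique solution. Its restriction to $[0,t]$ is measurable with respect to $\cG_t=\sigma(U)\vee\cV_t$.

\begin{assum}[Exchangeability]\label{a:ex}
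$X_0$ is $\cV_0$-measurable and $U\indep V\mid X_0$.
\end{assum}

\begin{assum}[Regularity]\label{a:reg}
$\E\|X\|^2$, $\E\|W\|^2$ and $\|Y_T^{w^*}\|_4$ are finite. For some $K,a>0$, every grid satisfies $\omega^2\le K|\Delta|^a$.
\end{assum}

\begin{assum}[Positivity]\label{a:pos}
At least one of the following holds.
\begin{enumerate}
\item[(a)] \emph{Support.} For all $x\in L^2$, $s\in[0,T)$ and $\tau>0$,
\[
\Prob\Big(\int_s^T|W^x_t-w^*_t|^2dt<\tau\ \Big|\ \cV_s\Big)>0\quad\text{a.s.}
\]
\item[(b)] \emph{Adherence.} There are $\pi_0>0$ and an event $A\in\sigma(V)$ with $\Prob(A\mid X_0)\ge\pi_0$, on which $W^x_t=w^*_t$ for all $x$ and $t$.
\end{enumerate}
\end{assum}

Assumption~\ref{a:lip} restricts only how one process responds to the other. By Gr\"onwall's inequality, it covers
\[
X^w_t=U^1_t+\int_0^tb(X^w_s,S^w_s,w_s)\,ds,\qquad
S^w_t=U^2_t+\int_0^tc(X^w_s,S^w_s,w_s)\,ds,
\]
where $b,c$ are Lipschitz, $S$ is a hidden state, and $(U^1,U^2)$ is any c\`adl\`ag process. Delays can be added, and the treatment may have a hidden state of its own. The model of \citet{sun23} satisfies Assumptions~\ref{a:lip}--\ref{a:ex} when its treatment and outcome noises are uncorrelated.

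Condition (a) allows $\Prob(W=w^*)=0$. Suppose that $W^x_t=V^1_t+\int_0^tf(x_s,W^x_s)\,ds$, with $f$ Lipschitz and $V^1$ continuous. Suppose also that $V^1$ has \emph{conditional full support}: given $\cV_s$, every continuous continuation of its path lies in its support. For fixed $x$, the map $V^1\mapsto W^x$ is a non-anticipating homeomorphism of the space of continuous paths. Hence $W^x$ has conditional full support too, and (a) holds for every plan. Examples of such $V^1$ are Brownian motion, its time integrals, and fractional Brownian motion of any index \citep{guasoni}.

\subsection{Asymptotic bias of the g-formula}

These assumptions do not make the g-formula asymptotically unbiased. In both examples below, treatment is completely randomized and the g-formula uses the true conditional laws given the whole measured history.

\begin{thm}\label{thm:fail}
The following DGPs satisfy Assumptions~\ref{a:lip}--\ref{a:pos}.
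\begin{enumerate}
\item[(i)] Let $W_t=\int_0^tB_s\,ds$ for a standard Brownian motion $B$, let $Y^w_t=\int_0^tw_s\,ds$, and let $w^*_t=t$. On the equidistant grid,
\[
(-1)^J(\theta^g_J-\eta)\ \ge\ \frac{3T^2}{10J^2}\Big(\frac52\Big)^{J-1}.
\]
\item[(ii)] Let $U,V$ be independent standard exponential variables. Let $W_t=\one\{t\ge V\}$, $Y^w_t=\int_0^t\max(w_s,\one\{s\ge U\})\,ds$, and $w^*\equiv0$. On every grid,
\[
\theta^g_J-\eta=\tfrac12(1-e^{-T})^2 .
\]
\end{enumerate}
\end{thm}

In (i) the outcome is cumulative exposure. With $T=1$ and $J=20$, the bias exceeds $27{,}000$ while $\eta=1/2$. The instability is related to the unstable zeros that sampling creates in linear systems \citep{astrom}. Example (ii) shows that the within-interval bias of \citet{adams} can survive in the limit, although the effect of treatment within an interval tends to zero. Since this bias is the same on every grid, it cannot be detected by comparing grids, as the sensitivity measure $\zeta$ of \citet{sun23} does.

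\begin{remark}{(Order within a time point.)}
Conditioning $X_k$ on $W_k$ as well is not a general remedy. Let $Y_t=\one\{t\ge U\}$ with $U$ standard exponential, let $W^x_t=V\int_0^tx_s\,ds$ with $V$ an independent fair coin in $\{0,1\}$, and let $w^*\equiv0$. With spacing $h$ and $r=1-e^{-h}$, we have $\Prob(Y_{k+1}=1\mid Y_k=0,W_{k+1}=0)=r/(2-r)$. The reordered g-formula therefore tends to $1-e^{-T/2}$, whereas $\eta=1-e^{-T}$.
\end{remark}

\section{Identification for nonlinear and non-Markovian DGPs}

In the examples, a tiny movement of one process reveals what the other did between visits. Conditioning takes full account of this information, however small the movement. We therefore hide such movements before conditioning.

\subsection{Dithered data and weights}

Given $\gamma,\varepsilon>0$ and an independent standard Brownian motion $B'$ in $\R^d$, $d=p+q$, define
\begin{equation}\label{eq:dither}
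\sigma_t=\varepsilon e^{\gamma t},\qquad \xi_t=\sqrt\gamma\int_0^t\sigma_s\,dB'_s .
\end{equation}
Then $\E|\xi_t|^2\le d\sigma_t^2/2$. The \emph{dithered record} is
\[
(\tX_k,\tW_k)=(X_k,W_k)+\xi_{t_k}.
\]
The exponential growth is what hides the feedback. A response to past noise has size about $L\sigma_t/\gamma$, which is small relative to the current noise when $\gamma$ is large.

Let $\ell=\|W^\Delta-w^*\|$ be a subject's measured distance from the plan. For any record and any $\lambda>0$, define
\begin{equation}\label{eq:strategy}
\Lambda_J=\min_{\rho\in\cR}\big\{\E[\rho\ell]+\lambda\|\rho\|_2\big\},\qquad
\theta_J=\E[\hat\rho\,Y_T],
\end{equation}
where $\hat\rho$ is the minimizer. It exists because the objective is continuous, convex and coercive on $\cR$. It is unique because the norm is strictly convex on the hyperplane $\E\rho=1$. Thus $\theta_J$ evaluates the stochastic policy that follows the plan most closely, subject to a penalty on its weights. Both $\theta_J$ and $\Lambda_J$ are determined by the law of $\cD^J$.

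For the dithered record we take
\begin{equation}\label{eq:tuning}
\gamma=\{\log(eT/|\Delta|)\}^{1/2},\qquad \varepsilon=e^{-2\gamma T},\qquad \lambda=\gamma^{-1/4}.
\end{equation}
These choices use no knowledge of the DGP. The largest noise scale, $\sigma_T=e^{-\gamma T}$, tends to zero with the mesh.

Several ingredients are borrowed. Dither is classical in signal processing \citep{schuchman}, and hiding a small shift with Gaussian noise is standard in differential privacy \citep{dwork}. Exponential weighting of time is the device of \citet{bielecki}. Choosing weights by convex optimization follows \citet{zubizarreta} and \citet{kallus}.

\subsection{Identification bias}

The first result bounds the bias on a given grid and does not use positivity.

\begin{thm}\label{thm:bound}
Let Assumptions~\ref{a:lip}--\ref{a:reg} hold, and apply \eqref{eq:strategy} and \eqref{eq:tuning} to the dithered record. Whenever $\omega\le\min(\varepsilon,\lambda)$, which holds on all sufficiently fine grids,
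\[
|\theta_J-\eta|\ \le\ \Big[L\sqrt T+4\|Y^{w^*}_T\|_4\,\{L^2(2+dT)\}^{1/4}\Big]\,\Lambda_J .
\]
\end{thm}

Positivity makes this bound vanish.

\begin{thm}\label{thm:main}
In the setting of Theorem~\ref{thm:bound}, suppose that Assumption~\ref{a:pos} also holds. Along every sequence of grids with $|\Delta|\to0$,
\[
\Lambda_J\to0\qquad\text{and}\qquad\theta_J\to\eta .
\]
\end{thm}

No Markov, semimartingale or parametric structure is assumed. In particular, the theorem applies to both DGPs of Theorem~\ref{thm:fail}.

\begin{remark}{(The role of the noise.)}
In Theorem~\ref{thm:fail}(ii), take the unperturbed data as the record. The only sequential weight that vanishes outside $\{\bar W_J=0\}$ is then the usual inverse probability weight, and it returns the biased value $\theta^g_J$. Without the noise, following the plan perfectly therefore gives no control of the bias.
\end{remark}

\begin{remark}{(A sensitivity measure.)}
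The quantity $\Lambda_J$ accounts both for a coarse grid and for poor support near the plan. Given bounds on $L$, $\omega$ and the fourth moment of the potential outcome, Theorem~\ref{thm:bound} converts it into an interval that contains $\eta$.
\end{remark}

\section{Worst-case sensitivity to discretization}

\subsection{Minimax identification bias}

A uniform rate requires a quantitative form of positivity, and we use adherence. Take $T=1$, the equidistant grid with spacing $h=1/J$, and $w^*\equiv0$, so that treatment is measured as the deviation from the plan. Fix $p,q$, $L>0$, $a\in(0,2]$ and $\pi_0\in(0,1/4]$. Let $\mathcal M$ be the class of DGPs that satisfy Assumptions~\ref{a:lip}--\ref{a:reg} and \ref{a:pos}(b) with these constants and $K=1$, and in which $|X_t|$, $|W_t|$ and $|Y^{w^*}_1|$ are at most one.

\begin{thm}\label{thm:minimax}
There are $C$ and $J_0$, depending only on the constants defining $\mathcal M$, such that for $J\ge J_0$,
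\[
\frac{L}{384\log J}\ \le\ \inf_{\theta_J}\ \sup_{\mathcal M}\ |\theta_J-\eta|\ \le\ \frac{C}{\log J}.
\]
The infimum is over all functions of the law of $\cD^J$. The lower bound already holds for scalar treatment and outcome trajectories that are $1$-Lipschitz in time.
\end{thm}

Such trajectories can be reconstructed from the grid to within $1/J$. Even so, a worst-case bias of $\tau$ requires $\exp\{\Theta(1/\tau)\}$ measurements. For each $J$, the lower bound uses two DGPs with the same law of $\cD^J$. In one, treatment is completely randomized and affects the outcome. In the other, treatment responds to the outcome and has no effect.

\subsection{A strategy that attains the rate}\label{sec:cens}

The upper bound uses \eqref{eq:strategy} with a different record. Only the covariates are dithered. The treatment is replaced by a randomized form of artificial censoring on deviation from the plan \citep[cf.][]{finkelstein}.

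Set $\gamma=(a/7)\log J$ and $\lambda=1/\gamma$. With $\sigma_t=\varepsilon e^{\gamma t}$, let $u_k=|W_k|/\sigma_{t_k}$. Choose $\varepsilon\in[e^{-3\gamma},e^{-2\gamma}]$ so that
\begin{equation}\label{eq:scale}
\gamma h\sum_{k=0}^J\E\big[u_k^2\,\one\{u_k\le2\}\big]\le4 .
\end{equation}
This condition involves only the law of $\cD^J$, and the proof shows that it can always be met. It says that subjects spend little time near the censoring threshold.

A subject who is still uncensored is censored at visit $k$ with probability $\sin^2\alpha(u_k)$, where
\[
\alpha(u)=\min\{\pi/2,\ \sqrt{\gamma h}\,(u-1)_+\}.
\]
The censoring decisions use independent auxiliary randomness. Let $\nu$ be the censoring visit, with $\nu=\infty$ if there is none. The \emph{censored record} has $\tW_k=\one\{\nu\le k\}$. Its covariate entry is $\tX_k=X_k+\xi_{t_k}$ for $k\le\nu$ and is blank afterwards, where $\xi$ is now the $p$-dimensional version of \eqref{eq:dither}.

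\section{Discussion}

Unmeasured confounding and improper adjustment are not the only sources of asymptotic bias. Exact conditioning on densely sampled trajectories is a third, and it can make more frequent measurement harmful. Added noise removes this source throughout the class of Lipschitz feedback systems. The worst-case bias nevertheless decreases only logarithmically, so any guarantee of a polynomial rate must rest on further assumptions.

We leave three questions open.
\begin{enumerate}
\item We have not studied estimation of $\hat\rho$ and $\Lambda_J$ from finitely many subjects.
\item Assumption~\ref{a:lip} excludes instantaneous responses and, in general, state-dependent diffusion coefficients and jump intensities. Lemmas~\ref{lem:proj} and \ref{lem:opt} hold for any record, so other perturbations may extend the method to some of these cases.
\item The constants in Theorem~\ref{thm:minimax} are not sharp. We also do not know the optimal rate under quantitative versions of Assumption~\ref{a:pos}(a).
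\end{enumerate}

\section*{Appendix A: Proofs}

\subsection*{Theorem \ref{thm:fail}}

\begin{proof}
In both examples, Assumptions~\ref{a:lip}--\ref{a:reg} hold with $L=1$ and $a=1$. Example (i) satisfies Assumption~\ref{a:pos}(a), because Wiener measure has full support. Example (ii) satisfies Assumption~\ref{a:pos}(b) with $A=\{V>T\}$.

(i) Let $h=T/J$, and rescale by $y_k=h^{-5/2}Y_k$, $w_k=h^{-3/2}W_k$ and $b_k=h^{-1/2}B_{t_k}$. Then
\[
(y_{k+1}-y_k-w_k,\ w_{k+1}-w_k,\ b_{k+1})^\top=b_kv+Z_k,\qquad v=(\tfrac12,1,1)^\top,
\]
where $Z_k\sim N(0,Q)$ is independent of the past and
\[
Q=\begin{pmatrix}1/20&1/8&1/6\\1/8&1/3&1/2\\1/6&1/2&1\end{pmatrix},\qquad
Q^{-1}=\begin{pmatrix}720&-360&60\\-360&192&-36\\60&-36&9\end{pmatrix}.
\]
Given the data through visit $k$, $b_k$ is normal with mean $m_k$ and deterministic variance $P_k$, where $m_0=P_0=0$. Put $z=Q^{-1}v=(60,-24,3)^\top$, so that $v^\top z=9$. The vector above has conditional mean $m_kv$ and conditional precision matrix
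\[
\Omega=(Q+P_kvv^\top)^{-1}=Q^{-1}-c_kzz^\top,\qquad c_k=\frac{P_k}{1+9P_k}\in[0,\tfrac19).
\]
Gaussian conditioning gives
\[
m_{k+1}=m_k-\frac{\Omega_{31}}{\Omega_{33}}\Big(y_{k+1}-y_k-w_k-\frac{m_k}2\Big)+K_k(w_{k+1}-w_k-m_k),
\]
where $K_k=-\Omega_{32}/\Omega_{33}=(4-8c_k)/(1-c_k)\in(7/2,4]$.

Let $\E^g$ denote expectation under the g-formula. There the first bracket has mean zero, and $w_{k+1}-w_k$ is set to $h^{-1/2}$. Hence $d_k=h^{1/2}\E^gm_k-1$ satisfies $d_0=-1$ and $d_{k+1}=(1-K_k)d_k$. Also $\E^g[Y_{k+1}-Y_k]=ht_k+h^2(1+d_k)/2$. Since $\eta=T^2/2$,
\[
\theta^g_J-\eta=\frac{h^2}{2}\sum_{k=0}^{J-1}d_k .
\]
The $d_k$ alternate in sign and $|d_{k+1}|\ge\frac52|d_k|$. The sum therefore has the sign $(-1)^J$ of its last term, and its modulus is at least $\frac35|d_{J-1}|\ge\frac35(\frac52)^{J-1}$.

(ii) The observed outcome is $Y_t=(t-U\wedge V)_+$. If $Y_k=0$, then $\bar W_k=0$ almost surely, so conditioning on the plan changes nothing. If $Y_k>0$, then $Y_{k+1}=Y_k+t_{k+1}-t_k$ whatever the treatment. Given the outcome history, $\bar W_k=0$ has positive probability, so the g-formula is well defined. Its transitions are those of the observed chain $(Y_k)$. Thus $\theta^g_J=\E(T-U\wedge V)_+=T-(1-e^{-2T})/2$, while $\eta=\E(T-U)_+=T-(1-e^{-T})$.
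\end{proof}

\subsection*{Two lemmas on records}

Assumptions~\ref{a:lip}--\ref{a:reg} are in force from here on. Call a law $\Prob^\circ$ of $(U,V,\text{record})$ \emph{ideal} if it is generated as follows. The pair $(U,V)$ has its true law, $\tX_0=X_0$, and the remaining entries are drawn in order. Each $\tX_k$ is drawn from a kernel that depends only on $U$ and earlier entries. Each $\tW_k$ is drawn from a kernel that depends only on $V$ and earlier entries.

Write $H^2(f,g)=\int(\sqrt f-\sqrt g)^2$. For each entry after $\tX_0$, compute $H^2$ between its ideal kernel and its true conditional law given $U$, $V$ and the earlier entries. Let $\kappa$ be the $\Prob$-expectation of the sum of these quantities.

\begin{lem}\label{lem:proj}
If $y$ is a bounded function of $U$, then $\|\Pi^Wy\|_2\le10\sqrt\kappa\,\|y\|_\infty$. If $f$ is a bounded function of $V$ and $\E[f\mid X_0]$ is constant, then $\|\Pi^Xf\|_2\le10\sqrt\kappa\,\|f\|_\infty$.
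\end{lem}

Step 1 below is the rectangle property of communication protocols \citep[see][]{baryossef}. Step 2 is a version of the subadditivity of Hellinger distance \citep[cf.][]{jayram}. We prove both.

\begin{proof}
\emph{Step 1.} Under $\Prob^\circ$, $U$ and $V$ are conditionally independent given any nonempty initial segment of the record. For the segment $\tX_0$, this is Assumption~\ref{a:ex}. Suppose it holds before a treatment entry. Then $U$ is conditionally independent of the pair formed by $V$ and that entry. So the property persists, and the entry does not change the conditional law of $U$. Symmetrically, a covariate entry with $k\ge1$ preserves the property and does not change the conditional law of $V$.

\emph{Step 2.} Let $\mu=(\Prob+\Prob^\circ)/2$, $Z=d\Prob/d\mu$ and $\chi=\E_\mu(Z-1)^2$. We claim that $\chi\le2\kappa$.

Reveal $(U,V)$ first and then the entries in order. The density process is a $\mu$-martingale that starts at $1$. Suppose its current value is $z$, put $z'=2-z$, and let $f_1,f_2$ be the true and ideal densities of the next entry. Under $\mu$ this entry has density $(zf_1+z'f_2)/2$, and the martingale increment is $zz'(f_1-f_2)/(zf_1+z'f_2)$. Cauchy--Schwarz gives $zz'(\sqrt{f_1}+\sqrt{f_2})^2\le2(zf_1+z'f_2)$. The conditional variance of the increment is therefore
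\[
\int\frac{(zz')^2(f_1-f_2)^2}{2(zf_1+z'f_2)}\le zz'H^2(f_1,f_2)\le2zH^2(f_1,f_2).
\]
Taking $\mu$-expectations and summing proves the claim.

\emph{Step 3.} Assume $|y|\le1$. List $\cH_0\subset\cF_0\subset\cH_1\subset\dots\subset\cF_J$ as $(\mathcal E_i)$, and let $\nabla$ denote an increment in $i$. Put
\[
Z_i=\E_\mu[Z\mid\mathcal E_i],\qquad M_i=\E[y\mid\mathcal E_i],\qquad M^\circ_i=\E^\circ[y\mid\mathcal E_i],
\]
using versions of $M_i$ and $M_i^\circ$ bounded by one. Then
\[
G_i=\E_\mu[2(Z-1)y\mid\mathcal E_i]=Z_iM_i-(2-Z_i)M^\circ_i .
\]
By orthogonality, $\sum_i\E_\mu(\nabla Z_i)^2\le\chi$ and $\sum_i\E_\mu(\nabla G_i)^2\le4\chi$. At a treatment entry, Step 1 lets us take $M^\circ_i=M^\circ_{i-1}$, and so
\[
Z_i\nabla M_i=\nabla G_i-(M_{i-1}+M^\circ_{i-1})\nabla Z_i .
\]
Let $\iota$ be the first $i$ with $Z_i<1/2$. Summing over treatment entries before $\iota$,
\[
\E\sum_{i<\iota}(\nabla M_i)^2=\E_\mu\sum_{i<\iota}Z_i(\nabla M_i)^2\le2\E_\mu\sum_{i<\iota}(Z_i\nabla M_i)^2\le2(2\sqrt\chi+2\sqrt\chi)^2=32\chi .
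\]
The martingale maximal inequality gives $\Prob(\iota<\infty)\le\frac12\mu(\iota<\infty)\le2\chi$. The squared increment of $M$ at $\iota$ is at most $4$. The later squared increments have total conditional expectation at most $1$. Hence
\[
\|\Pi^Wy\|_2^2\le32\chi+10\chi\le84\kappa .
\]
The proof for $f$ is the same with covariate entries in place of treatment entries. The term $k=0$ of $\Pi^Xf$ vanishes by hypothesis.
\end{proof}

\begin{lem}\label{lem:opt}
For any record, the quantities in \eqref{eq:strategy} satisfy
\begin{equation}\label{eq:bias}
|\theta_J-\eta|\le L\sqrt T\,\E[\hat\rho\ell]+\|\hat\rho\|_2\big(L\sqrt T\,\omega+\|\Pi^WY^{w^*}_T\|_2\big).
\end{equation}
For every square-integrable $N\ge0$ with $\E N=1$,
\begin{equation}\label{eq:compare}
\Lambda_J\le\E\big[\E[N\mid\cF_J]\,\ell\big]+\|\Pi^XN\|_2\|\ell\|_2+\lambda\|N\|_2 .
\end{equation}
\end{lem}

\begin{proof}
Let $y=Y^{w^*}_T$. By \eqref{eq:sup}, $|Y_T-y|\le L\sqrt T(\ell+\|W-W^\Delta\|)$. Also $\E[\hat\rho y]-\eta=\E[(\Pi^W\hat\rho)y]=\E[\hat\rho\,\Pi^Wy]$. Cauchy--Schwarz gives \eqref{eq:bias}.

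For \eqref{eq:compare}, put $s_k=\E[1+\Pi^WN\mid\cF_k]$. Then $s_{-1}=1$ and $\E[s_k\mid\cH_k]=s_{k-1}$. Define $r_k=s_k^+/\E[s_k^+\mid\cH_k]$, with $0/0=1$. We show by induction that $r_0\cdots r_k\le s_k^+$. Where $s_{k-1}\le0$, the product is already zero. Elsewhere, the denominator of $r_k$ is at least $s_{k-1}\ge r_0\cdots r_{k-1}$.

Thus $\rho=r_0\cdots r_J$ belongs to $\cR$ and $\rho\le|s_J|$. Finally, $s_J=\E[N\mid\cF_J]-\Pi^XN$ and $\|s_J\|_2\le\|N\|_2$. Inserting $\rho$ into the objective proves \eqref{eq:compare}.
\end{proof}

\subsection*{Theorem \ref{thm:bound}}

A nonnegative nonincreasing function $g$ on $[0,T]$ is, almost everywhere, a mixture of indicators of intervals $[0,t]$. Assumption~\ref{a:lip} therefore implies, for $D=X^w-X^{w'}$,
\begin{equation}\label{eq:weighted}
\int_0^Tg_s|\dot D_s|^2ds\le L^2\int_0^Tg_s|w_s-w'_s|^2ds .
\end{equation}
The increment of $\xi$ over $[t_{k-1},t_k]$ has covariance $v_kI$, where $v_k=\gamma\int_{t_{k-1}}^{t_k}\sigma_s^2\,ds$. For two normal laws with this covariance whose means differ by $m$, we have $H^2=2(1-e^{-|m|^2/(8v_k)})\le|m|^2/(4v_k)$. Cauchy--Schwarz on each interval and \eqref{eq:weighted} give, for every realization and every $n\le J$,
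\begin{equation}\label{eq:mask}
\sum_{k=1}^n\frac{|D_{t_k}-D_{t_{k-1}}|^2}{4v_k}\le\frac1{4\gamma}\int_0^{t_n}\frac{|\dot D_s|^2}{\sigma_s^2}\,ds\le\frac{L^2}{4\gamma}\int_0^{t_n}\frac{|w_s-w'_s|^2}{\sigma_s^2}\,ds .
\end{equation}
The analogues of \eqref{eq:weighted} and \eqref{eq:mask} hold for $W^x-W^{x'}$.

\begin{proof}[Proof of Theorem \ref{thm:bound}]
Let $\tilde x=X^\Delta+(\xi^X)^\Delta$ and $\tilde w=W^\Delta+(\xi^W)^\Delta$ be the step functions of the dithered record, where $\xi=(\xi^X,\xi^W)$. Given $U$, $V$ and the earlier entries, each increment of the record is normal with covariance $v_kI$. Its mean is the corresponding increment of $X=X^W$ or $W=W^X$.

Define $\Prob^\circ$ by using instead the increments of $X^{\tilde w}$ and $W^{\tilde x}$ as means. Keep $\tW_0=W_0$, which is a function of $V$. By \eqref{eq:sup}, the values of $X^{\tilde w}$ and $W^{\tilde x}$ up to $t_k$ involve only entries with index below $k$. Hence $\Prob^\circ$ is ideal. By \eqref{eq:mask}, and because $\xi$ is centered and independent of $(X,W)$,
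\begin{equation}\label{eq:kappa}
\kappa\le\frac{L^2}{4\gamma}\,\E\int_0^T\frac{|W_s-\tilde w_s|^2+|X_s-\tilde x_s|^2}{\sigma_s^2}\,ds
\le\frac{L^2}{4\gamma}\Big(\frac{\omega^2}{\varepsilon^2}+\frac{dT}2\Big)\le\frac{L^2(2+dT)}{8\gamma}.
\end{equation}
Split $y=Y^{w^*}_T$ according to whether $|y|\le b$. Lemma~\ref{lem:proj} gives $\|\Pi^Wy\|_2\le10\sqrt\kappa\,b+\|y\|_4^2/b$. Optimizing over $b$,
\[
\|\Pi^Wy\|_2\le2\sqrt{10}\,\|y\|_4\,\kappa^{1/4}\le4\|y\|_4\{L^2(2+dT)\}^{1/4}\lambda .
\]
Inserting this and $\omega\le\lambda$ into \eqref{eq:bias} proves the bound. Finally, $\omega^2\le K(eT)^ae^{-a\gamma^2}$, so $\omega\le\min(\varepsilon,\lambda)$ once $\gamma$ is large.
\end{proof}

\subsection*{Theorem \ref{thm:main}}

We first construct a weight on the unobserved variables that keeps treatment near the plan. Call a random variable \emph{elementary} if, for some $s\in[0,T)$, it has the form $g(X\one_{[0,s)})f$. Here $g$ is a bounded Borel function on $L^2$, and $f$ is a bounded function of $V$ with $\E[f\mid\cV_s]=0$. By Assumption~\ref{a:ex}, such an $f$ also satisfies $\E[f\mid\cG_s]=0$.

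\begin{lem}\label{lem:steer}
Under Assumption~\ref{a:pos}(a), for every $\tau>0$ there is a bounded $N\ge0$ such that $\E N=1$, $\E[N\|W-w^*\|]\le\tau$, and $N-1$ is a finite sum of elementary variables.
\end{lem}

\begin{proof}
Fix an integer $n\ge2L^2T^2$ and put $s_j=jT/n$. For $0\le j<n$, define
\[
I_j=[s_j,s_{j+1}),\qquad X^{(j)}=X\one_{[0,s_j)},\qquad d_j(x)=\|(W^x-w^*)\one_{I_j}\| .
\]
The variable $d_j(x)$ is $\cV_{s_{j+1}}$-measurable and $LT$-Lipschitz in $x$. In particular, $d_j(X^{(j)})\le\|W-w^*\|+LT\|X\|$ is integrable.

Partition $L^2$ into Borel sets $C_1,C_2,\dots$ of diameter at most $1/(n^2LT)$, and pick $x_i\in C_i$. Let $A_{ji}=\{d_j(x_i)\le n^{-2}\}$ and $q_{ji}=\Prob(A_{ji}\mid\cV_{s_j})$. By positivity, all $q_{ji}$ are almost surely positive. For an integer $m\ge1$, set
\[
R_j=1+\sum_{i\le m}\one\{X^{(j)}\in C_i\}\Big(\frac{\one_{A_{ji}}}{q_{ji}}-1\Big)\one\{q_{ji}\ge1/m\}.
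\]
Then $0\le R_j\le m$, $R_j$ is $\cG_{s_{j+1}}$-measurable, and $\E[R_j\mid\cG_{s_j}]=1$.

Let $F_j$ be the event that the index $i$ with $X^{(j)}\in C_i$ has $i>m$ or $q_{ji}<1/m$. On $F_j$ we have $R_j=1$. Off $F_j$, $R_j>0$ implies $d_j(X^{(j)})\le2n^{-2}$. As $m\to\infty$, $F_j$ decreases to a null event.

We choose $m=m_j$ successively for $j=0,\dots,n-1$. The product $N_j=R_0\cdots R_{j-1}$ is bounded, so we can arrange that $\E[N_j\one_{F_j}d_j(X^{(j)})]\le n^{-2}$. Put $N=N_n$. Then $\E[N\mid\cG_0]=1$ and
\[
\E[Nd_j(X^{(j)})]=\E[N_jR_jd_j(X^{(j)})]\le3n^{-2}.
\]

By Assumption~\ref{a:lip}, $W-W^{X^{(j)}}$ vanishes on $[0,s_j]$, and its derivative has $L^2(I_j)$ norm at most $L\|X\one_{I_j}\|$. Its own $L^2(I_j)$ norm is thus at most $(LT/n)\|X\one_{I_j}\|$. Therefore
\[
\|W-w^*\|\le\sum_jd_j(X^{(j)})+\frac{LT}n\|X\|,\qquad
\|X\|\le\|X^{w^*}\|+LT\|W-w^*\| .
\]
Since $n\ge2L^2T^2$ and $X^{w^*}$ is $\cG_0$-measurable,
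\[
\E[N\|W-w^*\|]\le\big(6+2LT\,\E\|X^{w^*}\|\big)/n .
\]
The expectation on the right is finite by \eqref{eq:sup} and Assumption~\ref{a:reg}, so the bound is at most $\tau$ for large $n$.

Finally, $N-1=\sum_jN_j(R_j-1)$. Each $N_j$ expands into finitely many products of a bounded function of $X^{(j)}$ and a bounded $\cV_{s_j}$-measurable variable. Hence $N_j(R_j-1)$ is a finite sum of elementary variables with $s=s_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
As $|\Delta|\to0$, we have $\lambda\to0$ and, by \eqref{eq:kappa}, $\kappa\to0$. Moreover,
\begin{equation}\label{eq:close}
\E\|\tilde x-X\|^2+\E\|\tilde w-W\|^2\le\omega^2+dT\sigma_T^2/2\to0 .
\end{equation}

We first show that $\|\Pi^X\{g(X\one_{[0,s)})f\}\|_2\to0$ for every elementary variable. If $s=0$, the first factor is constant and Lemma~\ref{lem:proj} applies directly. Let $s>0$. Since $\Pi^X$ is a contraction, approximation in $L^2(\Prob)$ lets us assume that $g$ is bounded and continuous. By \eqref{eq:close}, we may then replace the first factor by $\tilde g=g(\tilde x\one_{[0,s)})$.

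Let $k$ be the last index with $t_k<s$. Then $\tilde g$ is $\cF_k$-measurable. Also $\cF_k\subset\cG_s\vee\sigma(B')$, so $\E[f\mid\cF_k]=0$. The conditional expectations of $f$ and of $\tilde gf$ thus vanish up to $\cF_k$, and from then on $\tilde g$ factors out. It follows that $\Pi^X(\tilde gf)=\tilde g\,\Pi^Xf$. By Lemma~\ref{lem:proj}, this has norm at most $10\sqrt\kappa\,\|f\|_\infty\sup|g|$, which tends to zero.

Now fix $\tau>0$. Under Assumption~\ref{a:pos}(a), take $N$ from Lemma~\ref{lem:steer}. Under Assumption~\ref{a:pos}(b), take $N=\one_A/\Prob(A\mid X_0)$, to which Lemma~\ref{lem:proj} applies directly. In either case, $N$ is bounded and does not depend on the grid, $\E[N\|W-w^*\|]\le\tau$, and $\|\Pi^XN\|_2\to0$.

Both $\ell$ and the $\cF_J$-measurable variable $\|\tilde w-w^*\|$ converge to $\|W-w^*\|$ in $L^2(\Prob)$. Hence $\E[\E[N\mid\cF_J]\ell]\to\E[N\|W-w^*\|]$, and \eqref{eq:compare} gives $\limsup\Lambda_J\le\tau$. Thus $\Lambda_J\to0$, and Theorem~\ref{thm:bound} gives $\theta_J\to\eta$.
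\end{proof}

\subsection*{Theorem \ref{thm:minimax}}

\begin{proof}[Proof of the upper bound]
We use the censored record of Section~\ref{sec:cens}. Take $J$ large enough that $\gamma\ge1$ and $\gamma h\le1$. Implied constants depend only on $\mathcal M$, and all sums are restricted to $0\le k\le J$. Note that
\[
\omega^2/\varepsilon^2\le J^{-a}e^{6\gamma}=e^{-\gamma},\qquad\sigma_1\le e^{-\gamma}.
\]

\emph{Step 1: choice of scale.} For any realization with $W_k\ne0$, the integral of $u_k^2\one\{u_k\le2\}$ over $\log\varepsilon\in\R$ equals $\int_0^2u\,du=2$. The left side of \eqref{eq:scale} therefore has integral at most $2\gamma h(J+1)\le4\gamma$. The permitted values of $\log\varepsilon$ form an interval of length $\gamma$, so one of them satisfies \eqref{eq:scale}.

Next, $\E\sum_{k\le\nu}\sin^2\alpha(u_k)=\Prob(\nu\le J)\le1$. For $k<\nu$ we have $\alpha(u_k)<\pi/2$ almost surely, so
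\[
\gamma h(u_k-1)_+^2=\alpha(u_k)^2\le(\pi^2/4)\sin^2\alpha(u_k).
\]
Since $u^2\le u^2\one\{u\le2\}+4(u-1)_+^2$, we obtain
\begin{equation}\label{eq:occupation}
\gamma h\,\E\sum_{k<\nu}u_k^2\le4+\pi^2<14 .
\end{equation}

\emph{Step 2: an ideal law.} Until censoring, draw the covariate increments with covariance $v_kI$ and with the increments of $X^{w^*}$ as means. Censor with probability $\sin^2\alpha(u'_k)$, where $u'_k=|W^{\tilde x}_{t_k}|/\sigma_{t_k}$ and $\tilde x$ is the step function of the recorded covariates. After censoring, keep the deterministic entries of the censored record. This law is ideal. We show that $\kappa=O(\gamma^{-2})$.

Apply \eqref{eq:mask} with $n=\nu\wedge J$, and then \eqref{eq:occupation}. The covariate entries contribute at most
\[
\frac{L^2}{4\gamma}\,\E\int_0^{t_{\nu\wedge J}}\frac{|W_s|^2}{\sigma_s^2}\,ds
\le\frac{L^2}{2\gamma}\Big(h\,\E\sum_{k<\nu}u_k^2+\frac{\omega^2}{\varepsilon^2}\Big)=O(\gamma^{-2}).
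\]

For the treatment entries, let $k\le\nu$, so that $\tilde x=X^\Delta+\xi^\Delta$ on $[0,t_k)$. Cauchy--Schwarz and \eqref{eq:weighted} with $g_s=e^{-\gamma s}\one\{s\le t_k\}$ give
\[
\frac{|W^{\tilde x}_{t_k}-W^{X^\Delta}_{t_k}|}{\sigma_{t_k}}\le
e_k:=\frac{L}{\sigma_{t_k}}\Big(\frac{e^{\gamma t_k}}{\gamma}\int_0^{t_k}e^{-\gamma s}|\xi^\Delta_s|^2ds\Big)^{1/2}.
\]
From $\E|\xi_s|^2\le p\sigma_s^2/2$ we get $\E e_k^2\le pL^2/(2\gamma^2)$. Since $e_k^2$ is a nonnegative quadratic form in a centered Gaussian vector, $\E e_k^4\le3(\E e_k^2)^2$. Under $\Prob$, $e_k$ depends only on $\xi$ and is independent of $(U,V,\nu)$.

By \eqref{eq:sup}, $|u_k-u'_k|\le e_k+e'$, where $e'=L\|X-X^\Delta\|/\varepsilon$ satisfies $\E e'^2\le L^2e^{-\gamma}$. The function $\alpha$ is $\sqrt{\gamma h}$-Lipschitz and vanishes on $[0,1]$. Hence
\[
|\alpha(u_k)-\alpha(u'_k)|\le\sqrt{\gamma h}\,\big(e'+e_k\one\{u_k+e_k>1\}\big)
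\le\sqrt{\gamma h}\,\big(e'+e_k(u_k\wedge1)+e_k^2\big).
\]
Bernoulli laws with parameters $\sin^2\alpha$ and $\sin^2\alpha'$, where $\alpha,\alpha'\in[0,\pi/2]$, have $H^2=2-2\cos(\alpha-\alpha')\le(\alpha-\alpha')^2$. By \eqref{eq:occupation}, $\gamma h\,\E\sum_{k\le\nu}(u_k\wedge1)^2\le15$. Using the independence of $e_k$, the treatment entries contribute at most
\[
3\Big(2\gamma L^2e^{-\gamma}+15\max_k\E e_k^2+2\gamma\max_k\E e_k^4\Big)=O(\gamma^{-2}).
\]

\emph{Step 3: conclusion.} We have $\sqrt\kappa=O(\lambda)$ and $\omega=O(\lambda)$. Since $|Y_1^{w^*}|\le1$, Lemma~\ref{lem:proj} and \eqref{eq:bias} give $|\theta_J-\eta|=O(\Lambda_J)$.

Apply \eqref{eq:compare} with $N=\one_A/\Prob(A\mid X_0)$. Subjects in $A$ are never censored, so $\E[N\mid\cF_J]\le\one\{\nu=\infty\}/\pi_0$. By \eqref{eq:occupation}, $\E[\ell^2\one\{\nu=\infty\}]\le14\sigma_1^2/\gamma\le14e^{-2\gamma}$. Since $\ell\le1$, Lemma~\ref{lem:proj} now gives
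\[
\Lambda_J\le\big(\sqrt{14}\,e^{-\gamma}+10\sqrt\kappa+\lambda\big)/\pi_0=O(1/\log J).\qedhere
\]
\end{proof}

\begin{proof}[Proof of the lower bound]
It suffices to take $p=q=1$, since further coordinates can be set to zero. Now let $\gamma=4\log J$ and $\beta=L/(2\gamma)$. Take $J$ large enough that $\beta\le1/2$, $\gamma h\le1$ and $6e^{\gamma h}\le\gamma^2$.

\emph{Step 1: two time profiles that agree on the grid.} Let
\[
m(t)=\gamma^{-1}\log\{1+e^{\gamma(t-1/2)}\}.
\]
Then $0\le m'\le\min(1,\gamma m)$, $m(1)\ge1/2$, and $m(h)\le e^{\gamma h}h^2/\gamma$. On $[h,1]$, set $m_1=m_2=m$. On $[0,h]$, set
\[
m_1(t)=m(h)\Big\{\frac th+\Big(\frac6{\gamma h}-3\Big)\frac th\Big(1-\frac th\Big)\Big\},\qquad
m_2(t)=\gamma\int_0^tm_1(s)\,ds .
\]
Both functions vanish at $0$ and equal $m(h)$ at $h$. On $[0,h]$ we have $|m_1'|\le6m(h)/(\gamma h^2)\le1$ and $0\le m_2'\le\gamma h\le1$. Thus $m_1$ and $m_2$ are $1$-Lipschitz and agree at every grid point. Moreover, $m_1>0$ on $(0,1]$, and $0\le m_2'\le\gamma m_1$ almost everywhere.

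\emph{Step 2: one joint law with two factorizations.} Let $(Z_1,Z_2)$ have density
\[
\tfrac14\big[1+\beta z_1\{(z_2)_+-\tfrac14\}\big]\qquad\text{on }[-1,1]^2 .
\]
Both marginals are uniform. The conditional law of $Z_1$ depends on $Z_2$ only through $b=(Z_2)_+$. Let $\phi(b,\cdot)$ be its quantile function, and let $\psi(z_1,\cdot)$ be the conditional quantile function of $Z_2$ given $Z_1=z_1$.

Each conditional density is at least $1/4$. Each conditional distribution function is $(\beta/2)$-Lipschitz in the conditioning value $b$ or $z_1$. Hence $\phi$ and $\psi$ are $2\beta$-Lipschitz in their first arguments. Extend them to $\R$ in that argument by projection onto $[0,1]$ and $[-1,1]$, respectively.

\emph{Step 3: two DGPs.} Let $U,V$ be independent and uniform on $(0,1)$, and let $\cV_t=\sigma(V)$. Define
\begin{align*}
\text{DGP 1:}\quad&W^x_t=(2V-1)_+\,m_1(t),&Y^w_t&=\int_0^t\phi\Big(\frac{w_s}{m_1(s)},U\Big)m_2'(s)\,ds;\\
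\text{DGP 2:}\quad&Y^w_t=(2U-1)\,m_1(t),&W^x_t&=\int_0^t\Big\{\psi\Big(\frac{x_s}{m_1(s)},V\Big)\Big\}_+m_2'(s)\,ds .
\end{align*}
Assumption~\ref{a:lip} holds because $2\beta m_2'/m_1\le2\beta\gamma=L$. All trajectories start at zero and are $1$-Lipschitz. They are therefore bounded by one, and $\omega^2\le\frac23|\Delta|^2\le|\Delta|^a$ on every grid.

Adherence holds with $A=\{V\le1/4\}$. In DGP 1 this is immediate. In DGP 2 it holds because $\Prob(Z_2\le0\mid Z_1=z_1)\ge1/4$ for every $z_1$. So both DGPs belong to $\mathcal M$.

In both, $(Y_k,W_k)_{k\le J}$ has the law of $\big(m_1(t_k)Z_1,\ m_1(t_k)(Z_2)_+\big)_{k\le J}$. Every strategy therefore returns the same value under the two. In DGP 2, $\eta=0$. In DGP 1, $\eta=m(1)\E\phi(0,U)=-m(1)\beta/12$. These values differ by at least $\beta/24$. Under one of the two DGPs, the bias is thus at least $\beta/48=L/(384\log J)$.
\end{proof}

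\end{document}
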